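# Minimum Expected Distortion over All Gaussian Source-Channel Codes at Large Bandwidth Ratio and Proportional Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is to be conveyed over a slowly fading channel whose gain is known only at the receiver. The best layered broadcast code for this task is known, but other joint source-channel codes may do better. We determine the minimum expected distortion over all codes, to within a factor $1+o(1)$, at every fixed SNR when the bandwidth ratio $b$ and the diversity order tend to infinity in proportion. It equals $e^{-\alpha}$ times the layered optimum, with an explicit $\alpha\in(0,1)$. More generally, for smooth distortion curves whose rates scale with $b$, we find the minimum transmit power to within $o(1/b)$. The saving over layered coding is worth exactly one nat per source symbol at each gain in the span of the active layers. It is attained by random polynomial codes, whose analysis holds for every $b$. Under Rayleigh fading with $b=2$ they gain 2.5 dB over layered coding at high SNR. Their optimality is claimed only as $b\to\infty$.

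## I. Introduction

When a source must be delivered within one fading block and the transmitter does not know the channel gain, one code has to serve every gain at once. The standard design refines the source successively and superimposes the refinements as layers. Its optimal power distribution is derived by Ng, Gündüz, Goldsmith and Erkip [1] and by Tian, Steiner, Shamai and Diggavi [2]. We ask how far its expected distortion lies from the minimum over all codes.

Layering is used in [3] to maximize the expected rate. It is shown in [4] to attain the optimal high-SNR distortion exponent of channels with one degree of freedom; see also [5]. An exponent, however, does not determine the distortion at a given SNR. Uncoded transmission is optimal when the bandwidths match [6], and hybrid digital-analog codes for other bandwidth ratios are constructed in [7], [8]. A converse for two receivers, based on a noisy copy of the source, is proved in [8] and extended in [9]. The extension places layered coding within a factor equal to the number of receivers, whereas a fading density corresponds to infinitely many. Bounds for unlimited bandwidth are given in [10].

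We settle the question asymptotically at fixed SNR, when the bandwidth ratio is large and the diversity grows in proportion to it. The code replaces the layer of rate $1/p$ by a random polynomial of degree $p$ with the same power, and the first layer can then be omitted. The converse shows that a code cannot keep its undecoded signal away from the directions that carry the next refinement, when there are many refinements.

Polynomial codes go back to Sourlas [11]. The Gaussian ensemble used here is introduced by Fyodorov [12], and its Bayesian performance is predicted by the replica method in [13]. We prove the part of that prediction that we need, using the one-measurement increments of [14], the overlap concentration of [15], and the Hamilton–Jacobi approach of [16]. The converse starts from the auxiliary variable of [8], [9] and the derivative formulas of [17], [18]. Its first step is a variant of Costa's concavity of entropy power [19].

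Section II fixes the model, and Section III reviews layered coding and states the results. The codes are analyzed in Section IV and designed in Section V. Section VI proves the converse, Section VII treats Rayleigh fading, and Section VIII concludes.

## II. System Model

An encoder maps $K$ iid $\mathcal{CN}(0,1)$ source symbols to $N\le bK$ channel uses of average power at most $P$. The noise is $\mathcal{CN}(0,1)$. The channel coefficient is constant over the block and known to the receiver. Its power gain $\gamma$ has pdf $f$ and cdf $F$.

After removing the phase and rescaling, we have the real model
$$S\sim\mathcal N(0,I_n),\qquad Y_\gamma=\sqrt\gamma\,X+Z,\qquad \mathrm E|X|^2\le 2NP,$$
where $n=2K$ and $Z\sim\mathcal N(0,I_{2N})$. The encoder is arbitrary and may be randomized.

The distortion at gain $\gamma$ is
$$D(\gamma)=n^{-1}\mathrm E\,\bigl|S-\mathrm E[S\mid Y_\gamma]\bigr|^2,$$
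which is nonincreasing in $\gamma$. We write $\mathrm E[D]^*$ for the infimum of $\int fD\,d\gamma$ over all blocklengths and encoders. Logarithms are natural.

## III. Layered Coding and Its Gap to the Optimum

Suppose a layered code delivers $\rho(\gamma)$ nats per source symbol at gain $\gamma$, with $\rho$ nondecreasing. Then $D=e^{-\rho}$, and the required power is [2], [9]
$$P_{\rm lay}=\int_0^\infty \bigl(e^{\rho(\gamma)/b}-1\bigr)\,\gamma^{-2}\,d\gamma. \tag{1}$$
Define
$$W(\gamma)=\int_\gamma^\infty e^{\rho(s)/b}s^{-2}ds,\qquad U(\gamma)=W(\gamma)e^{-\rho(\gamma)/b}-1/\gamma .$$
Here $U(\gamma)\in[0,P_{\rm lay}]$ is the power in the layers above $\gamma$. Differentiating gives
$$\rho'=-\frac{b\gamma U'}{1+\gamma U},\qquad -W'=\frac{W}{\gamma(1+\gamma U)}. \tag{2}$$
Let the active layers span $[\gamma_P,\gamma_o]$, so that $\rho=0$ below $\gamma_P$ and $\rho$ equals a constant $\rho_o$ above $\gamma_o$. We abbreviate
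$$W_P=W(\gamma_P)=P_{\rm lay}+1/\gamma_P,\qquad W_o=W(\gamma_o)=e^{\rho_o/b}/\gamma_o .$$

Call a sequence of such curves, indexed by $b\to\infty$, *regular* if the following conditions hold.

1. $\gamma_P\to\gamma_*\in(0,1)$ and $\gamma_o\to1$. The value 1 is only a normalization.
2. On $[\gamma_P,\gamma_o]$, the function $\rho/b$ is the restriction of a function that converges in $C^2$, on a neighborhood of $[\gamma_*,1]$, to a limit $R$.
3. On $[\gamma_P,\gamma_o)$ we have $\rho'>0$ and $\rho'^2\ge c_0b(\rho_o-\rho)$ for a fixed $c_0>0$.

For example, $\rho=bR$ is regular whenever $R\in C^2$, $R(\gamma_*)=0$ and $R'>0$ on $[\gamma_*,1]$. Integrating the third condition gives
$$\gamma_o-\gamma\le 2\sqrt{(\rho_o-\rho)/(c_0b)},\qquad \rho'\ge c_0b(\gamma_o-\gamma)/2. \tag{3}$$

**Theorem 1.** *For a regular sequence, let $P^*$ be the infimum of the powers of all codes with $D(\gamma)\le e^{-\rho(\gamma)}$ for every $\gamma$. Then, as $b\to\infty$,*
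$$P^*=P_{\rm lay}-\frac1b\int_{\gamma_*}^1 e^{R(\gamma)}\gamma^{-2}d\gamma+o(1/b).$$

The integral is the limit of $W_P-W_o$. By (1), the saving is the cost of one nat at every gain between $\gamma_P$ and $\gamma_o$.

For a log-concave pdf, the layered code of least expected distortion is, in this notation [1], [2],
$$\rho(\gamma)=\frac{b}{b+1}\ln\frac{\gamma^2f(\gamma)}{\mu}\quad\text{on }[\gamma_P,\gamma_o],\qquad \mu=\gamma_P^2f(\gamma_P). \tag{4}$$
The boundaries are fixed by $\gamma_of(\gamma_o)=1-F(\gamma_o)$ and $P_{\rm lay}=P$. On the active span $fe^{-\rho}=-\mu W'$, and the gains above it contribute $\mu W_o$. Hence
$$\mathrm E[D]_{\rm lay}=F(\gamma_P)+\mu W_P. \tag{5}$$

**Theorem 2.** *Fix $P>0$. Let $f_b$ be log-concave pdfs on $(0,\infty)$ such that $-b^{-1}\ln f_b\to J$ in $C^2$ on compact sets, where $J''>0$ and $J'(1)=0$. Let $\gamma_*\in(0,1)$ be the unique solution of*
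$$P+\frac1{\gamma_*}=\int_{\gamma_*}^1\frac{e^{R(\gamma)}}{\gamma^2}\,d\gamma+e^{R(1)},\qquad R(\gamma)=J(\gamma_*)-J(\gamma). \tag{6}$$
*Then*
$$\lim_{b\to\infty}\frac{\mathrm E[D]^*}{\mathrm E[D]_{\rm lay}}=e^{-\alpha},\qquad \alpha=1-\frac{e^{R(1)}}{P+1/\gamma_*}.$$

The hypothesis covers Rayleigh fading with diversity order $L$ whenever $L/b$ has a finite positive limit. The number $\alpha$ is the limiting fraction of (5) incurred at gains below $\gamma_o$.

## IV. Random Polynomial Coding

Let $\xi(q)=\sum_{p\ge1}\xi_pq^p$, with $\xi_p\ge0$ and $\xi(1)\le P$. The coefficient $\xi_p$ is the power assigned to degree $p$. For $D\in(0,1]$ put
$$\psi(D)=\xi(1)-\xi(1-D),\qquad \Pi_\gamma(D)=b\ln(1+\gamma\psi(D))+D-1-\ln D .$$
Let $D_\xi(\gamma)$ be the largest minimizer of $\Pi_\gamma$. It is nonincreasing in $\gamma$, because $\Pi_{\gamma'}-\Pi_\gamma$ increases with $D$ when $\gamma'>\gamma$.

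**Theorem 3.** *For every $b>0$, every $\epsilon>0$ and every finite set of positive gains, some code of power $P$ has $D(\gamma)\le D_\xi(\gamma)+\epsilon$ on that set. Consequently $\mathrm E[D]^*\le\int fD_\xi\,d\gamma$ for every pdf $f$.*

*Proof.* First let $\xi$ be a polynomial, and fix $\gamma$. Projecting the source on the sphere of radius $\sqrt n$ causes a total squared error $O(1)$, so we may take $S$ uniform on that sphere.

The $j$th real channel input is
$$X_j(S)=g_j\cdot\Psi(S),\qquad \Psi(s)=\bigoplus_p\sqrt{\xi_p}\,(s/\sqrt n)^{\otimes p},$$
where the $g_j$ are independent standard Gaussian vectors known at both ends. Thus $X_j(s)$ and $X_j(s')$ have covariance $\xi(s\cdot s'/n)$.

For now, give the receiver also $V=\sqrt\lambda S+Z'$, with $Z'$ standard Gaussian. Let $i_k(\lambda)$ be $2/n$ times the mutual information between $S$ and $(Y_1,\dots,Y_k,V)$, given the $g_j$. By [17], $i_k$ is concave and its derivative is the corresponding distortion $D_k(\lambda)$.

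Let $s,s'$ be independent posterior samples, and let $\langle\cdot\rangle$ denote the posterior average. Then $S,s,s'$ are exchangeable given the observations, and the overlap $q=S\cdot s/n$ has mean $1-D_k$.

*Step 1: the overlap concentrates.* Put $x=\sqrt\lambda$ and
$$\mathcal F(x)=\ln\int \exp\Bigl(-\tfrac12|Y-\sqrt\gamma X(s)|^2+x^2S\cdot s+xZ'\cdot s\Bigr)ds,\qquad \mathcal L=(2xS+Z')\cdot s .$$
Gaussian integration by parts in $Z'$ gives
$$\mathrm{Cov}(q,\mathcal L)=2xn\,\mathrm{Var}\,q-x\,\mathrm{Cov}(q,s\cdot s')\ge xn\,\mathrm{Var}\,q .$$
Hence $\mathrm{Var}\,q\le\mathrm{Var}\,\mathcal L/(xn)^2$.

Now $\mathcal F'=\langle\mathcal L\rangle$, and $\mathcal F''$ is the posterior variance of $\mathcal L$ plus $2n\langle q\rangle$. Therefore
$$\mathrm{Var}\,\mathcal L\le \mathrm E\mathcal F''+\mathrm{Var}\,\mathcal F'.$$
Since $\mathrm E\mathcal F'=O(n)$, the first term integrates to $O(n)$ over bounded intervals.

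For the second term, rotation invariance lets us fix $S$. The squared gradient of $\mathcal F$ with respect to $(Z,Z',g)$ is at most
$$(1+4\gamma P)\bigl\langle|Y-\sqrt\gamma X(s)|^2\bigr\rangle+x^2n .$$
Its mean is $(1+4\gamma P)k+x^2n$. The Gaussian Poincaré inequality thus gives $\mathrm{Var}\,\mathcal F=O(n)$ for $k\le bn$.

The function $u=\mathcal F/n+x^2$ is convex. With $\bar u=\mathrm Eu$, it follows that for $h>0$
$$|u'-\bar u'|(x)\le \bar u'(x+h)-\bar u'(x-h)+h^{-1}\sum_{y\in\{x,x\pm h\}}|u-\bar u|(y).$$
As $\bar u'$ is monotone and locally bounded, $\int\mathrm{Var}\,u'\,dx=O(h)+O(1/(nh^2))$. Hence $\int\mathrm{Var}\,q\,d\lambda\to0$ on bounded intervals, uniformly in $k\le bn$.

*Step 2: one more channel use.* Put $\Lambda(D)=\ln(1+\gamma\psi(D))$, which is concave and nondecreasing. We claim that along any sequence with $\mathrm{Var}\,q\to0$ and $D_k\to D$,
$$n(i_{k+1}-i_k)\to\Lambda(D). \tag{7}$$
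The Gaussian entropy bound shows that the left side is at most $\ln(1+\gamma[\xi(1)-\mathrm E\xi(q)])$, which tends to $\Lambda(D)$.

For the other direction, the centered predictive density of the new output is
$$p(y)=\bigl\langle\phi\bigl(y-\sqrt\gamma\,\tilde X(s)\bigr)\bigr\rangle,\qquad \tilde X=X_{k+1}-\langle X_{k+1}\rangle,$$
where $\phi$ is the standard normal density. Given the earlier data and $s,s'$, the pair $(\tilde X(s),\tilde X(s'))$ is centered Gaussian. Its covariance tends to $\psi(D)I_2$ in probability.

Computing $\mathrm Ep(y)$ and $\mathrm Ep(y)^2$ now shows that $p(y)$ converges in probability to the $\mathcal N(0,1+\gamma\psi(D))$ density. Since $p<1$, Fatou's lemma applies to $-p\ln p$ and proves (7).

*Step 3: the limit.* The increments in (7) are bounded. Along a subsequence, $i_{\lfloor\beta n\rfloor}(\lambda)$ therefore converges to a Lipschitz function $i(\beta,\lambda)$, concave in $\lambda$. By Steps 1 and 2,
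$$\partial_\beta i=\Lambda(\partial_\lambda i)\quad\text{a.e.},\qquad i(0,\lambda)=\ln(1+\lambda).$$
The initial value is that of the Gaussian prior, since the norm of a Gaussian vector carries only $o(n)$ nats about its noisy observation.

We show that $i$ equals
$$v(\beta,\lambda)=\min_D\,[\beta\Lambda(D)+\lambda D+D-1-\ln D].$$
For each $D$ we have $\partial_\beta i\le\Lambda(D)+\Lambda'(D)(\partial_\lambda i-D)$. Integrate this along a line on which $\lambda+\beta\Lambda'(D)$ is constant, and use $\ln(1+z)\le zD+D-1-\ln D$. This gives $i\le v$.

Conversely, $v$ has the same initial value and solves the same equation a.e. Let $\bar v$ be a smooth average of its shifts by $(0,\varepsilon)^2$. Jensen's inequality gives $\partial_\beta\bar v\le\Lambda(\partial_\lambda\bar v)$. With $C=\Lambda'(0)$, the function
$$i-\bar v+\varepsilon\lambda+(C+1)\varepsilon\beta$$
attains its minimum on $[0,b]\times[0,\infty)$. At the minimizer, the right derivative of $i$ in $\lambda$ is at least $\partial_\lambda\bar v-\varepsilon$.

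By concavity, that right derivative is jointly lower semicontinuous. Thus $\partial_\beta i\ge\partial_\beta\bar v-(C+\frac12)\varepsilon$ a.e. near the minimizer, and the displayed function is strictly increasing in $\beta$ there. So the minimizer has $\beta=0$. Letting $\varepsilon\to0$ gives $i\ge v$.

For every $\lambda>0$, concavity now yields
$$\limsup_{n}D_{\lfloor bn\rfloor}(\lambda)\le\frac{v(b,\lambda)-v(b,0)}{\lambda}\le D_\xi(\gamma).$$

*Step 4: removing the side information.* The largest minimizer is upper semicontinuous under perturbations of $b$ and $\xi$. At arbitrarily small cost we may therefore truncate $\xi$ to a polynomial, scale it by $1-\delta$, and reserve $\delta n$ real channel uses.

The strong functional representation lemma [20] states that, with common randomness, $V$ can be generated at the receiver from a message of mean length at most $I(S;V)+\log_2(I(S;V)+1)+5$ bits. Here $I(S;V)=O(n\lambda)$, so the message exceeds $n\sqrt\lambda$ bits with probability $O(\sqrt\lambda)$. For small $\lambda$, the reserved uses carry $n\sqrt\lambda$ bits reliably at all the given gains.

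The polynomial codeword exceeds the power limit with vanishing probability, and in that case we send zero. Every failure costs bounded distortion. Time sharing among finitely many realizations removes the common randomness. The bound on $\mathrm E[D]^*$ follows from monotonicity of $D$ by refining the set of gains. ∎

In the variable $x=\ln(1/D)>0$, the derivative of $\Pi_\gamma$ is negative exactly when
$$\frac{bD\psi'(D)}{1-D}-\psi(D)>\frac1\gamma. \tag{8}$$

## V. Power Distribution over the Degrees

This section proves the upper bound in Theorem 1. Let $\sigma(x)$ be the value of $1/\gamma$ at which $\rho(\gamma)=x$. The extension in the second regularity condition defines $\sigma$ on $[-1,\rho_o]$. Put $w=\ln b$.

We have $\sigma'=-1/(\gamma^2\rho')$ and $\rho',\rho''=O(b)$. For $x\le\rho_o-w$, regularity therefore gives
$$1/b=O(|\sigma'(x)|),\qquad |\sigma''(x)/\sigma'(x)|=O(1/w). \tag{9}$$
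Also $|\sigma'(x)|=O(1/b)$ for bounded $x$.

Fix $\delta\in(0,1/3)$, and set
$$x_1=\rho_o-3w,\qquad \gamma_1=1/\sigma(x_1),\qquad x_T=\rho_o+1+3\delta,\qquad x_*=\rho_o+2\delta .$$
Define
$$\tilde\sigma(x)=\sigma(\min(x-3\delta,x_1)),\qquad T(x)=\frac1b\int_x^{x_T}\tilde\sigma(y)e^{(y-x)/b}dy,$$
with $T=0$ beyond $x_T$. Below $x_T$ we have $-bT'=T+\tilde\sigma$, so $T$ is convex and $O(1/b)$-Lipschitz.

Let $h_p=\sum_{j\le p}1/j$, and let $p_1$ be the largest $p$ with $h_p\le x_T-w$. Put
$$w_1=b\gamma_1T(h_{p_1})=w+o(1),\qquad p_2=\lfloor e^{x_*}/w_1\rfloor .$$
Since $p_1=O(e^{x_*}/b)$, we have $p_2>p_1$. The nonzero coefficients of the code are
$$\xi_p=T(h_{p-1})-T(h_p)+\frac{A}{b^2}\mathbf 1\{p=2\}\quad(2\le p\le p_1),\qquad \xi_{p_2}=T(h_{p_1}),$$
where the constant $A=A(\delta)$ is chosen below.

*Power.* Integration by parts in (1) gives $bP_{\rm lay}=\int_0^{\rho_o}\sigma(y)e^{y/b}dy$. By (3), freezing $\sigma$ beyond $x_1$ changes this integral by $O(w\sqrt{w/b})=o(1)$. Hence
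$$bT(0)=bP_{\rm lay}+3\delta W_P+W_o+o(1).$$
Omitting degree one saves $T(0)-T(1)=(W_P+o(1))/b$. Therefore
$$b\,\xi(1)=bP_{\rm lay}-(W_P-W_o)+3\delta W_P+o(1). \tag{10}$$

*Gains in $[\gamma_P,\gamma_1]$.* Let $G\ge1$ be geometric, with $\Pr(G>p)=(1-D)^p$. Then
$$\psi(D)=\mathrm E\sum_{p\ge G}\xi_p,\qquad \frac{bD\psi'(D)}{1-D}=b\,\mathrm E[(G+1)\xi_{G+1}],\qquad \mathrm Eh_{G-1}=x. \tag{11}$$
Given $G$, let $\Xi$ be uniform on $[h_G,h_{G+1}]$. We have $0\le\Xi-h_{G-1}\le2/G$ and $\mathrm E[1/G]\le(1+x)e^{-x}$.

Since $\Xi-x=\ln(GD)+O(1)$, the second moment of $\Xi-x$ is uniformly bounded. Also
$$\Pr(\Xi>x+\sqrt w)\le\exp(-ce^{\sqrt w})=o(b^{-2})$$
for a constant $c>0$.

Let $x\le x_1+2\delta$. Outside the event just bounded, $G+1\le p_1$. For $2\le p\le p_1$, apart from the term in $A$, the quantity $bp\,\xi_p$ is the average of $T+\tilde\sigma$ over $[h_{p-1},h_p]$. By (11) and the Lipschitz bound on $T$, the left side of (8) is at least
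$$\mathrm E\tilde\sigma(\Xi)+b^{-1}\bigl[2Ae^{-x}-C(1+x)e^{-x}-o(1)\bigr],$$
where $C$ does not depend on $A$.

On the event $|\Xi-x|\le\sqrt w$, use $\tilde\sigma(\Xi)\ge\sigma(\Xi-3\delta)$ and linearize by (9). On the event $\Xi<x-\sqrt w$, use monotonicity. This gives
$$\mathrm E\tilde\sigma(\Xi)\ge\sigma(x-3\delta)-|\sigma'(x-3\delta)|\bigl[2(1+x)e^{-x}+o(1)\bigr].$$
For $x$ above a constant $x_0(\delta)$, the terms in $(1+x)e^{-x}$ total at most $\delta|\sigma'|/2$. For $x\le x_0$ they are absorbed by choosing $A$ large.

For large $b$, the left side of (8) therefore exceeds $\sigma(x-2\delta)$. If $\gamma\in[\gamma_P,\gamma_1]$, then $\Pi_\gamma$ is strictly decreasing on $0\le x\le\rho(\gamma)+2\delta$. Hence $D_\xi(\gamma)\le e^{-\rho(\gamma)-2\delta}$.

*Gains above $\gamma_1$.* We have $\psi(D)\le\xi'(1)D$ and $b\gamma_1\xi'(1)=(1+o(1))e^{x_*}$. Thus
$$\Pi_{\gamma_1}(e^{-x_*})\le x_*+o(1).$$
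We show that every $x\in[x_1,x_*-\delta]$ gives a larger value. Put $z=e^{x_*-x}$.

If $z\ge w^2$, then $\Pr(G>p_2)\le e^{-w(1-o(1))}$. By (11) and convexity of $T$, we get $\psi(D)\ge T(x)-o(1/b)$. Since $\tilde\sigma\ge1/\gamma_1$, we also have $b\ln(1+\gamma_1T(x))\ge x_T-x$. Hence
$$\Pi_{\gamma_1}(D)\ge x_T-1-o(1)=x_*+\delta-o(1).$$

If $e^\delta\le z\le w^2$, we keep only degree $p_2$ and obtain
$$\Pi_{\gamma_1}(D)-x_*\ge w_1\bigl(1-e^{-z/w_1}\bigr)-1-\ln z-o(1).$$
For $z\le w^{1/3}$ the right side is $z-1-\ln z-o(1)$, which is bounded away from zero. For larger $z$ it tends to infinity.

Values $x<x_1$ were excluded above. So $D_\xi(\gamma)\le D_\xi(\gamma_1)\le e^{-\rho_o-\delta}$ for $\gamma\ge\gamma_1$.

Altogether, $D_\xi\le e^{-\rho-\delta}$ on $[\gamma_P,\infty)$. Apply Theorem 3 on a grid of $[\gamma_P,\gamma_o]$ over which $\rho$ has increments below $\delta/2$. By monotonicity, the resulting code has $D\le e^{-\rho}$ everywhere. Letting $\delta\to0$ in (10) proves the upper bound in Theorem 1.

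## VI. Lower Bound for All Codes

Fix any code. We may assume that $X$ is bounded. Indeed, setting $X=0$ on an event of vanishing probability does not raise the power, and it changes $D(\gamma)$ by a uniformly vanishing amount.

Let $V_\lambda=\sqrt\lambda S+Z'$ and define
$$I(t,\lambda)=\frac2n\,I(X,S;Y_t,V_\lambda),\qquad I(\gamma)=I(\gamma,0).$$
Let $C_X$, $C_{XS}$ and $C_S$ be the blocks of the covariance of $(X,S)$ given $(Y_t,V_\lambda)$. For random matrices, write $\langle A,B\rangle=n^{-1}\mathrm E\operatorname{tr}A^{\mathsf T}B$ and $\|A\|^2=\langle A,A\rangle$.

The formulas of [17], [18] read
$$I_t=M:=n^{-1}\mathrm E\operatorname{tr}C_X,\qquad I_\lambda=D:=n^{-1}\mathrm E\operatorname{tr}C_S,$$
$$I_{tt}=-\|C_X\|^2,\qquad I_{t\lambda}=-\|C_{XS}\|^2,\qquad I_{\lambda\lambda}=-\|C_S\|^2 .$$
We also have $I(0,\lambda)=\ln(1+\lambda)$ and $\lambda D\le1$. The rate-distortion and capacity bounds give
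$$-\ln D(\gamma)\le I(\gamma)\le b\ln(1+\gamma P). \tag{12}$$

For $m,c\ge0$, define
$$B=C_X-mI_{2N},\qquad \Theta=2c\|C_{XS}\|^2-c^2\|C_S\|^2-\|B\|^2 .$$
We can write $C_{XS}=C_X^{1/2}OC_S^{1/2}$ with $O$ a contraction. Then
$$\|C_{XS}\|^2=\langle C_X,OC_SO^{\mathsf T}\rangle\le mD+\|B\|\,\|C_S\|,$$
and so
$$\Theta\le2mcD-\bigl(\|B\|-c\|C_S\|\bigr)^2. \tag{13}$$

**Lemma 1.** *Let $\gamma,a>0$ and $u\ge0$, and let $\chi:[0,\gamma]\to[0,1]$ be continuous. Put*
$$m(t)=\frac u{1+tu},\qquad c(t)=\frac{a}{\gamma(1+\gamma u)}\exp\Bigl(2\int_t^\gamma m\chi\Bigr),\qquad \lambda(t)=\int_t^\gamma c .$$
*Then, with the last integrand evaluated at $(t,\lambda(t))$,*
$$\begin{aligned}\ln a-2\int_0^\gamma m(1-\chi)\,dt\le{}& I(\gamma)-b\ln(1+\gamma u)-\gamma(1+\gamma u)\bigl[I'(\gamma)-bm(\gamma)\bigr]+aD(\gamma)\\&+\int_0^\gamma t(1+tu)\bigl[\Theta-2(1-\chi)mcD\bigr]dt .\end{aligned}$$

*Proof.* Let $\Phi(t)=I(t,\lambda(t))-b\ln(1+tu)$, so that $\Phi'=M-cD-bm$. We have $c'=-2mc\chi$ and $\|C_X\|^2\ge\|B\|^2+2mM-bm^2$. Therefore
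$$\Phi''+2m\Phi'\le\Theta-2(1-\chi)mcD .$$
Multiply by $t(1+tu)$ and integrate. The left side becomes $\gamma(1+\gamma u)\Phi'(\gamma)-\Phi(\gamma)+\Phi(0)$.

Finally, $\Phi(0)\ge\ln\lambda(0)$. When $\chi\equiv1$ we have $\lambda(0)=a$, so in general $\lambda(0)\ge a\exp(-2\int m(1-\chi))$. ∎

The term $2mcD$ in (13) is what prevents a tight bound. The next lemma removes it on average over many resolutions of the source.

**Lemma 2.** *Fix $t$ and $\eta,A>0$. For $i=0,\dots,k$, let the parameters satisfy*
$$\lambda_{i+1}\ge(1+1/\eta)\lambda_i\ \ (i<k),\qquad |m_i-m_k|\le\eta,\qquad 0<c_i\le A\lambda_i .$$
*Let $\beta$ and $s$ be the root mean squares, over $i<k$, of $\|B_i\|$ and $c_i\|C_{S,i}\|$. Then*
$$\frac1k\sum_{i<k}\Theta_i\le2A\eta\beta+2\Bigl(\eta+\frac{2\|B_k\|}{\sqrt k}\Bigr)(s+A\eta).$$

*Proof.* Obtain level $i+1$ from level $i$ by adding an independent observation of $S$ at SNR $\lambda_{i+1}-\lambda_i\ge\lambda_i/\eta$. Let $\mathrm E_i$ denote expectation given the observations at level $i$. Put
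$$\tilde C_i=C_{S,i}+(\eta/\lambda_i)I_n,\qquad Q_i=C_{XS,i}\tilde C_i^{-1}C_{XS,i}^{\mathsf T},\qquad Q=\sum_{i<k}Q_i .$$
Linear estimation from the new observation shows that $\mathrm E_iC_{X,i+1}\preceq C_{X,i}-Q_i$. Iterating,
$$\mathrm E_i\Bigl[\sum_{i\le j<k}Q_j+B_k\Bigr]\preceq B_i+\eta I_{2N}.$$
Pair this with $2Q_i\succeq0$, subtract $\|Q_i\|^2$, and sum over $i$. Since $Q_i$ has rank at most $n$, we have $\langle Q_i,I_{2N}\rangle\le\|Q_i\|$. Hence
$$\|Q\|^2+2\langle Q,B_k\rangle\le\sum_{i<k}\bigl[2\|Q_i\|(\|B_i\|+\eta)-\|Q_i\|^2\bigr]\le k(\beta+\eta)^2 .$$
Because $\langle Q_i,Q_j\rangle\ge0$, it follows that
$$\Bigl(\sum_{i<k}\|Q_i\|^2\Bigr)^{1/2}\le\|Q\|\le\sqrt k\,(\beta+\eta)+2\|B_k\| .$$
The matrix $\tilde C_i^{-1/2}C_{XS,i}^{\mathsf T}C_{XS,i}\tilde C_i^{-1/2}$ has the same nonzero eigenvalues as $Q_i$. Pairing it with $\tilde C_i$ gives $\|C_{XS,i}\|^2\le\|Q_i\|\|\tilde C_i\|$. By Cauchy–Schwarz,
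$$\frac1k\sum_{i<k}c_i\|C_{XS,i}\|^2\le\Bigl(\beta+\eta+\frac{2\|B_k\|}{\sqrt k}\Bigr)(s+A\eta).$$
The claim follows from $2\beta s\le\beta^2+s^2$. ∎

Now take a regular sequence of curves, any sequence of codes, and a constant $r$. Define
$$y(\gamma)=I(\gamma)-\rho(\gamma)-b\ln(1+\gamma U(\gamma)),$$
$$\Gamma=W_P\,y(\gamma_P)-W_o\,y(\gamma_o)+\int_{\gamma_P}^{\gamma_o}\bigl(e^{\rho+r}D(\gamma)-r\bigr)(-W')\,d\gamma .$$

**Lemma 3.** $\liminf_{b\to\infty}\Gamma\ge0$.

*Proof.* We may restrict attention to those $b$ for which $\Gamma\le0$. Fix a smooth function $\chi(\gamma,t)\in[0,1]$, supported in the interior of
$$\Omega=\{\gamma_*+\varepsilon\le\gamma\le1-\varepsilon,\ \ \varepsilon\le t\le\gamma-\varepsilon\}.$$
For each $\gamma\in[\gamma_P,\gamma_o]$, apply Lemma 1 with $u=U(\gamma)$ and $a=e^{\rho(\gamma)+r}$.

By (2), $I'-bm(\gamma)=y'$ and $(-W')[y-\gamma(1+\gamma U)y']=-(Wy)'$. Integrating against $-W'$ therefore gives
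$$-\Gamma\le C\iint(1-\chi)+\iint\omega\,\bigl[\Theta-2(1-\chi)mcD\bigr],\qquad \omega=-W'\,t(1+tU). \tag{14}$$
The integrals run over $\gamma_P<\gamma<\gamma_o$ and $0<t<\gamma$. The constant $C$ does not depend on $b$ or $\chi$.

On $\Omega$, uniformly in $b$, the functions $m$ and $\omega$ are Lipschitz, $\omega$ is bounded away from zero, and $c/\lambda$ is bounded. Moreover, $\ln\lambda-\rho(\gamma)$ has a bounded derivative in $\gamma$. By (3), $\partial_\gamma\ln\lambda$ thus lies between two positive multiples of $b$.

We first bound the covariance terms. Substitute (13) in (14), and use $\Gamma\le0$ together with $cD=O(1)$ on $\Omega$. This gives
$$\iint_\Omega\bigl(\|B\|-c\|C_S\|\bigr)^2=O(1).$$
At fixed $t$ we have $\lambda^2\|C_S\|^2=\lambda D-\lambda\,\partial_\lambda(\lambda D)$. Its integral over a range of $\ln\lambda$ of length $O(b)$ is $O(b)$. Changing variables from $\ln\lambda$ to $\gamma$, we conclude that
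$$\iint_\Omega\bigl(\|B\|^2+c^2\|C_S\|^2+|\Theta|\bigr)=O(1). \tag{15}$$

Next, (13) shows that the bracket in (14) is at most $\chi\Theta$. Let $\Delta=b^{-2/3}$ and $k=\lfloor b^{1/3}\rfloor$. By (15) and the Lipschitz property of $\omega\chi$,
$$\iint\omega\chi\,\Theta=\iint\omega\chi\;\frac1k\sum_{i<k}\Theta(\gamma+i\Delta,t)+O(b^{-1/3}).$$
At the points $\gamma+i\Delta$, consecutive values of $\lambda$ have ratio exponential in $b^{1/3}$. The values of $m$ differ by $O(b^{-1/3})$. So Lemma 2 applies with $\eta$ a constant multiple of $b^{-1/3}$.

By (15) and Cauchy–Schwarz, the bound in Lemma 2 integrates to $o(1)$. Thus $-\Gamma\le C\iint(1-\chi)+o(1)$. Letting $\varepsilon\to0$ and $\chi\uparrow1$ completes the proof. ∎

*Proof of Theorem 1.* Only the lower bound remains. Let the codes have power $P$ and satisfy $D\le e^{-\rho}$. By (12), $y(\gamma_o)\ge0$ and
$$y(\gamma_P)\le b\ln\frac{1+\gamma_PP}{1+\gamma_PP_{\rm lay}}\le \frac{b(P-P_{\rm lay})}{W_P}.$$
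Lemma 3 with $r=0$ gives $b(P-P_{\rm lay})+W_P-W_o\ge-o(1)$. ∎

*Proof of Theorem 2.* We first check that the curves (4) are regular. By log-concavity and Laplace's method, $\mathrm E|\gamma-1|\to0$. The mode of $f$ tends to 1, and the value of $f$ there tends to infinity.

The function $\gamma f/(1-F)$ is increasing. It tends to zero at each fixed $\gamma<1$ and to infinity at the mode. So $\gamma_o$ lies below the mode, $\gamma_o\to1$, and $1-F(\gamma_o)\ge\frac12-o(1)$.

The power defined by (6) decreases strictly from $\infty$ to 0 as $\gamma_*$ runs over $(0,1)$. Hence (6) has a unique solution, and $\gamma_P\to\gamma_*$. On the active span, $\rho'>0$ and $-\rho''$ is at least a positive multiple of $b$. Integrating $(\rho'^2)'=2\rho'\rho''$ gives the third regularity condition.

Log-concavity also gives $F(\gamma_P)\le f(\gamma_P)/(\ln f)'(\gamma_P)=O(\mu/b)$. Therefore
$$\mathrm E[D]_{\rm lay}\sim\mu W_P,\qquad W_o/W_P\to1-\alpha .$$

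For the upper bound, fix $r\in(0,\alpha)$ and raise the curve (4) by $r$, extending it to its new zero. The raised curves are regular, and their layered power is $P+rW_P/b+o(1/b)$. By Theorem 1 they are achievable with power $P$ for large $b$. Hence $\mathrm E[D]^*\le F(\gamma_P)+e^{-r}\mu W_P$. Now let $r\uparrow\alpha$.

For the lower bound, put $r=\alpha$ and $a=e^{\rho_o+\alpha}$. For $\gamma\ge\gamma_o$ we have
$$y-\gamma y'+aD\ge\alpha,\qquad y+aD\ge\alpha+1 .$$
The first inequality is Lemma 1 with $u=0$, combined with (13). The second follows from (12) and $\ln z\le z-1$.

Let $\tilde W=W_o(1-F)/(1-F(\gamma_o))$. Multiply the first inequality by $\tilde W/\gamma$ and the second by $-\tilde W'-\tilde W/\gamma$. The latter weight is nonnegative, since $\gamma f\ge1-F$ above $\gamma_o$. Add the two and integrate, using $-a\tilde W'=e^\alpha f/\mu$:
$$W_o\,y(\gamma_o)+\frac{e^\alpha}{\mu}\int_{\gamma_o}^\infty fD\,d\gamma\ge(\alpha+1)W_o-\int_{\gamma_o}^\infty\frac{\tilde W}{\gamma}\,d\gamma .$$
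The last integral is $O(\mathrm E(\gamma-\gamma_o)^+)=o(1)$.

Now add the inequality of Lemma 3. On the active span $-W'e^{\rho}=f/\mu$, and $y(\gamma_P)\le0$ by (12). We obtain
$$\frac{e^\alpha}{\mu}\int_0^\infty fD\,d\gamma\ge\alpha W_P+W_o-o(1)=W_P-o(1).$$
This holds for every sequence of codes, which proves the theorem. ∎

## VII. Rayleigh Fading over $L$ Paths

The average of $L$ independent unit-mean Rayleigh power gains has the Erlang pdf
$$f(\gamma)=\frac{L^L\gamma^{L-1}e^{-L\gamma}}{(L-1)!}.$$
If $L/b\to\kappa\in(0,\infty)$, Theorem 2 applies with $J(\gamma)=\kappa(\gamma-1-\ln\gamma)$. It gives
$$\mathrm E[D]^*\sim e^{-\alpha}\,\gamma_P(1+\gamma_PP)f(\gamma_P),\qquad \frac{\alpha}{1-\alpha}=\int_{\gamma_*}^1\gamma^{\kappa-2}e^{\kappa(1-\gamma)}d\gamma .$$
Since $\gamma_*$ falls as $P$ grows, $\alpha$ increases with the SNR. For $\kappa\le1$ it tends to 1.

For $\kappa=2$ the integrals are elementary:
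$$P=\frac{1+e^{-2(1-\gamma_*)}}{2\gamma_*^2}-\frac1{\gamma_*},\qquad \alpha=\tanh(1-\gamma_*).$$
At $P=2/e$ we have $\gamma_*=1/2$, and the limiting ratio to the layered optimum is $0.63$.

The polynomial codes also help at small bandwidth ratios.

**Corollary.** *Fix an integer $L\ge1$ and a ratio $b>L$, and put $h=L(b+1)/(b(L+1))<1$. Then*
$$\limsup_{P\to\infty}\frac{\mathrm E[D]^*}{\mathrm E[D]_{\rm lay}}\le(1-h)\int_0^1\bigl(De^{1-D}\bigr)^{-h}dD<1 .$$

*Proof.* Put $\nu=(L+1)/(b+1)$, $\theta=h/L$ and $C=L^L/L!$. As $P\to\infty$ we have $\gamma_P\to0$. Dominated convergence in the definition of $W$ gives $\gamma_PW_P\to1/(1-\nu)$. Hence $\gamma_PP\to1/(b\theta-1)$, and (5) gives $\mathrm E[D]_{\rm lay}\sim C\gamma_P^L/(1-h)$.

Now take $\psi(D)=P(De^{1-D})^\theta$. This choice is admissible, because
$$\xi'(q)=P\theta\,q(1-q)^{\theta-1}e^{\theta q}$$
has nonnegative coefficients. The left side of (8) equals $(b\theta-1)\psi(D)$. So $D_\xi(\gamma)>D$ exactly when $\gamma<1/((b\theta-1)\psi(D))$. Since $F(\gamma)\le C\gamma^L$, Theorem 3 gives
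$$\mathrm E[D]^*\le C\int_0^1\bigl[(b\theta-1)\psi(D)\bigr]^{-L}dD .$$
Dividing by the layered value proves the claim. ∎

For $b=2$ and $L=1$, layered coding gives $(8+o(1))/P$, while the polynomial code gives at most $4.5/P$ for large $P$. The difference is 2.5 dB. As $b\downarrow L$, the bound in the corollary tends to $1/e$.

## VIII. Conclusion

At fixed SNR, with the bandwidth ratio and the diversity growing in proportion, layered broadcast coding exceeds the minimum expected distortion by the factor $e^\alpha$ of Theorem 2. For regular distortion curves, its excess power equals the cost of one nat across the active layers. Distributing the power over polynomial degrees recovers that nat, and asymptotically no code recovers more. At a fixed bandwidth ratio we have proved only an upper bound, and the exact minimum is not determined here. Efficient decoding of the polynomial codes is also not addressed.
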